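# Equilibrium Learning in Markov Games with Independent Function Classes: A Rate-Optimal Reduction to Single-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent function approximation avoids the curse of multi-agency by letting each agent model only its own marginal $Q$-function. Existing guarantees for Markov coarse correlated equilibria (CCE) in this framework need linear classes that are closed under Bellman backups. They also pay a suboptimal rate in the accuracy $\varepsilon$, a polynomial in the number of actions, or the logarithm of the number of states.

We show that the multi-agent part of the problem requires none of this. Suppose only that the marginal $Q$-functions are realizable in arbitrary classes of eluder dimension $d_E$. With $m$ agents and horizon $H$, an $\varepsilon$-Markov CCE can then be learned from $\tilde O(m^2Hd_E)$ calls to any single-agent RL algorithm and $\tilde O(\mathrm{poly}/\varepsilon^2)$ further online episodes. The bound is independent of the number of states and polylogarithmic in the number of actions.

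For independent linear Markov games this gives $\tilde O(m^3d^4H^6\varepsilon^{-2})$ online episodes. It also gives the rate $\varepsilon^{-2}$ under linear $Q^\pi$-realizability alone. This settles both open problems of Fan et al. (2024), without a simulator. The same estimator improves the rate for policy-class-restricted CCE under bounded Bellman–Eluder dimension from $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

## 1 Introduction

In multi-agent reinforcement learning (MARL), several agents act in a common unknown environment and each pursues its own reward. Two sizes make this difficult. The state space is usually too large to enumerate, and the joint action space grows exponentially with the number of agents.

Cui et al. (2023) and Wang et al. (2023) addressed both by giving each agent a linear class for its marginal $Q$-function. The first result has rate $\varepsilon^{-4}$, and the second is polynomial in the number of actions $A$. Fan et al. (2024), with local access to a simulator, and Dai et al. (2024), online, removed both defects at the price of a factor $\log S$, where $S$ is the number of states. Fan et al. left two problems open: to remove this factor, and to weaken the realizability assumption.

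Both problems reflect a larger gap. Single-agent theory covers infinite state spaces, nonlinear classes, and classes that are not closed under Bellman backups. Its multi-agent counterpart has been rebuilt from linear bandit estimators, one setting at a time. This leads to the question:

> *Under independent function approximation, is learning a Markov equilibrium any harder than learning a best response?*

We prove that it is not, up to polynomial factors that do not involve $\varepsilon$, whenever the classes are realizable and have bounded eluder dimension and metric entropy.

| Result | Class | Assumption | Access | Sample complexity ($\tilde O$) |
|---|---|---|---|---|
| Cui et al. (2023) | linear | closure | online | $m^4d^4H^{10}\varepsilon^{-4}$ |
| Wang et al. (2023) | linear | closure | online | $m^2d^4H^6A^5\varepsilon^{-2}$ |
| Dai et al. (2024) | linear | closure | online | $m^4d^5H^6\log(S)\,\varepsilon^{-2}$ |
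| Fan et al. (2024) | linear | closure | local | $\min\{d^{-1}\log S,A\}\,m^2d^3H^6\varepsilon^{-2}$ |
| **Corollary 1(i)** | general | realizability and closure | online | $m^3d_E^2d_N^2H^6\varepsilon^{-2}$ |
| **Corollary 1(ii)** | linear | closure | online | $m^3d^4H^6\varepsilon^{-2}$ |
| **Corollary 1(iii)** | linear | realizability | online | $(m^3d^4H^6+m^2d^8H^{11})\varepsilon^{-2}$ |
| **Corollary 1(iv)** | general | realizability | local | $(m^3d_E^2d_N^2H^7+m^2d_E^4H^8)\varepsilon^{-2}$ |

*Table 1: Learning an $\varepsilon$-Markov CCE. Earlier bounds are quoted as tabulated by Fan et al. (2024), and the closure assumptions refer to different policy classes. Our online bounds count episodes and our local bound counts queries. The parameter $d_N$ measures metric entropy.*

### 1.1 Our Contribution

**A reduction to single-agent RL.** Theorem 1 turns any single-agent learner into a learner of Markov CCE. Besides that learner, it uses only least-squares regression and Monte Carlo rollouts. It needs no bonuses, confidence sets, resets or Bellman closure. To our knowledge it gives the first $\varepsilon^{-2}$ guarantees for Markov CCE with nonlinear independent classes, and the first without closure.

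**The optimal rate with nonlinear classes.** No-regret updates need nearly unbiased payoff estimates, and nonlinear regression is biased. Fitting to accuracy $\varepsilon$ in each of $\varepsilon^{-2}$ rounds costs $\varepsilon^{-4}$ samples. We instead freeze the opponents for a random number of episodes and apply multilevel Monte Carlo to the regression output. A round then costs logarithmically many episodes on average. The same update gives the rate $\varepsilon^{-2}$ for policy-class-restricted CCE (Theorem 2).

**No dependence on the state space.** The distribution of the state at step $h$ depends on the noise used to learn step $h$. Earlier analyses handle this by a union bound over states. We arrange for earlier steps to see that noise only through $2m$ members of the function classes, and take the union bound over those.

### 1.2 Related Work

**Multi-Agent Markov Games.** V-learning broke the curse of multi-agency in tabular games (Jin et al., 2021b; Song et al., 2022). Backward stagewise no-regret learning, which produces Markov policies, appears in Li et al. (2022) and Daskalakis et al. (2023). We take policy covers from the latter and from Cui et al. (2023) and Wang et al. (2023). Testing a candidate against learned best responses follows Cui et al. (2023) and Fan et al. (2024), and goes back to double-oracle methods (McMahan et al., 2003). Gai and Shi (2026) study robust games with linear approximation.

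**General Function Approximation.** The eluder dimension is due to Russo and Van Roy (2013). We use it through sensitivities, as in Wang et al. (2020). The meta-algorithm of Wang et al. (2023) permits general classes if it is supplied with a per-state no-regret routine, which they construct in the linear and tabular cases. Their second algorithm, DOPMD, handles general classes and returns a non-Markov, policy-class-restricted CCE at rate $\varepsilon^{-4}$. Foster et al. (2023) relate multi-agent to single-agent complexity for convexified model classes.

**Realizability without Closure.** For one agent, linear $Q^\pi$-realizability suffices under local access (Yin et al., 2022) and online (Weisz et al., 2023). Backward regression on rollouts is in the style of Bagnell et al. (2003).

**Debiasing and Adaptivity.** Randomized multilevel estimators are classical (Giles, 2008; Blanchet and Glynn, 2015). Closest to our use is Asi et al. (2021), who debias estimators of mean squared error $O(1/n)$ at logarithmic cost in convex optimization. Our removal of $\log S$ is a description-length argument of the kind used in adaptive data analysis (Dwork et al., 2015).

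## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\rho(f)=\mathbb E_{x\sim\rho}f(x)$. A *rule* $p$ maps states to distributions over actions, and $\langle p,f\rangle(s)=\sum_ap(a|s)f(s,a)$. The greedy rule $\mathrm{gr}(f)$ picks the first maximizer of $f(s,\cdot)$. The symbol $\tilde O$ hides polylogarithmic factors in $A$, $1/\delta$ and the displayed parameters. It never hides a dependence on $S$. Throughout, $\varepsilon,\delta\in(0,1)$.

### 2.1 Markov Games

There are $m$ agents, a horizon $H$, and a finite or countably infinite state space $\mathcal S$ with initial state $s_1$. Agent $i$ has an action set $\mathcal A_i$ of size at most $A$. At step $h$, the joint action $\boldsymbol a$ gives rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot|s,\boldsymbol a)$.

**Markov policy.** A Markov policy $\pi=(\pi_h)_{h\in[H]}$ consists of rules over joint actions, which may be correlated. Its marginal on the agents other than $i$ is $\pi_{-i}$. The value of agent $i$ from step $h$ is $V^\pi_{h,i}$.

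**Induced MDP.** When the others follow $\pi_{-i}$, agent $i$ faces an MDP $M_i^\pi$. For a Markov policy $\mu_i$ in this MDP, we write $V_{h,i}^{\mu_i\times\pi_{-i}}(s)$ for its value and $Q_{h,i}^{\mu_i\times\pi_{-i}}(s,a_i)$ for its *marginal $Q$-function*. The optimal value is $V^{\dagger,\pi_{-i}}_{h,i}$.

**Coarse correlated equilibrium.** A Markov policy $\pi$ is an $\varepsilon$-Markov CCE if $V^{\dagger,\pi_{-i}}_{1,i}(s_1)-V^\pi_{1,i}(s_1)\le\varepsilon$ for all $i$.

### 2.2 Sampling Protocols and Single-Agent Solvers

**Online access.** The agents play whole episodes from $s_1$.

**Local access.** They may also query a transition from any state already visited.

**Solver.** A solver interacts with $M_i^\pi$. Given $(\varepsilon',\delta')$, it returns a policy that is $\varepsilon'$-optimal at $s_1$ with probability at least $1-\delta'$. The output may be a mixture of Markov policies, with the component drawn at the start of each episode.

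### 2.3 Independent Function Approximation

Agent $i$ has classes $\mathcal F_{h,i}$ of functions $\mathcal S\times\mathcal A_i\to[-R,R]$, where $R\ge H$.

A point $x$ is *$\gamma$-independent* of a list $Z$ if some $f,f'\in\mathcal F$ satisfy $\sum_{z\in Z}(f-f')^2(z)\le\gamma^2$ and $|f-f'|(x)>\gamma$. The eluder dimension $\dim_E(\mathcal F,\gamma)$ is the greatest length of a sequence in which, for some $\gamma'\ge\gamma$, every point is $\gamma'$-independent of its predecessors.

**Assumption 1 (complexity).** There are integers $d_E,d_N\ge1$ such that, for all $h,i$ and $\gamma\in(0,R]$:

- $\dim_E(\mathcal F_{h,i},\gamma)\le d_E\log(eR/\gamma)$;
- $\mathcal F_{h,i}$ contains a sup-norm $\gamma$-net of size at most $(eR/\gamma)^{d_N}$.

Linear and well-conditioned generalized linear classes in dimension $d$, with polynomially bounded norms, have $d_E,d_N=\tilde O(d)$ (Russo and Van Roy, 2013).

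A *softmax rule* of agent $j$ at step $h$ has the form $p(a|s)\propto e^{g(s,a)}$ with $g\in\operatorname{span}\mathcal F_{h,j}$. Let $\Pi$ be the set of Markov policies in which each $\pi_h$ is a finite uniform mixture of products of softmax rules.

**Assumption 2 ($\nu$-misspecified realizability).** Let $\pi\in\Pi$, and let $\mu_i$ be a policy whose rule at each step $h$ is greedy for some member of $\mathcal F_{h,i}$. Then for every $h$, some $f\in\mathcal F_{h,i}$ satisfies
$$\big\|f-Q_{h,i}^{\mu_i\times\pi_{-i}}\big\|_\infty\le\nu .$$

For comparison, the *independent linear Markov games* of Fan et al. (2024) have features with $\|\phi_i\|_2\le1$. In the well-specified case, for every product $p$ of softmax-linear rules and **every** function $V:\mathcal S\to[0,H+1-h]$, they require
$$\mathbb E_{\boldsymbol a_{-i}\sim p_{-i}(\cdot|s)}\big[(r_{h,i}+\mathbb P_hV)(s,a,\boldsymbol a_{-i})\big]=\phi_i(s,a)^\top\theta\quad\text{for some }\|\theta\|_2\le H\sqrt d. \tag{1}$$
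Condition (1) implies Assumption 2, and the converse fails (Appendix A).

## 3 Algorithm and Guarantees

### 3.1 The Multilevel-Cover-FTRL Algorithm

A *probe* for $(h,i)$ specifies how all agents act before step $h$ and how agent $i$ acts at step $h$. We identify it with the resulting law of $(s_h,a_{h,i})$. The algorithm keeps a list $\mathcal C_{h,i}$ of probes, called a *cover*. All parameters are set in Appendix C.1.

**Algorithm 1: Multilevel-Cover-FTRL**

1. Start each $\mathcal C_{h,i}$ with the probe in which everyone plays uniformly.
2. Repeat for at most $T$ epochs, using fresh data in each:
   - *Policy learning.* For $h=H,\dots,1$, run Stage-Learning$(h)$. This gives a joint policy $\pi$ and a *reference policy* $\mu_i$ for each agent.
   - *Rollout checking.* Run Algorithm 4. If the check passes, return $\pi$. Otherwise one cover has gained one probe.

**Growth of the covers.** For a cover $(\rho_1,\dots,\rho_t)$ and its class $\mathcal F$, define
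$$\|g\|_t^2=\lambda+\sum_{j\le t}\rho_j(g^2),\qquad \sigma_t(x)=\sup_{g\in\mathcal F-\mathcal F}\frac{g(x)^2}{\|g\|_t^2}.$$
The sensitivity $\sigma_t$ is used only in the analysis. We will show that a failed check yields a probe whose average sensitivity exceeds one. This cannot happen often.

**Lemma 1.** Let $\lambda=R^22^{-L}$ for an integer $L\ge1$. If $\rho_j(\sigma_{j-1})>1$ for $j=2,\dots,t$, then $t\le D:=34d_E(L+5)^3$.

### 3.2 Policy Learning Phase

When step $h$ is learned, $\pi$ and the $\mu_i$ are already defined at all later steps.

**Algorithm 2: Sample$(h,i,p)$**, for a joint rule $p$

1. Run a uniformly chosen probe from $\mathcal C_{h,i}$ to obtain $(s,a)$. At step $h$ the other agents play $p_{-i}(\cdot|s)$, independently of $a$.
2. Finish the episode with $\mu_i\times\pi_{-i}$. Let $G$ be agent $i$'s total reward from step $h$ on.
3. Set $y=2R$ with probability $\frac12+\frac G{4R}$, and $y=-2R$ otherwise. Return $(s,a,y)$.

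The label $y$ has the same conditional mean as $G$. Since it is binary, its conditional law is determined by that mean.

A *fit* is a member of $\mathcal F_{h,i}$, chosen as a deterministic function of the samples, whose average squared loss is within $R^2/n$ of the infimum. Here $n=2^L$. A *level* $J$ has the law
$$\Pr(J=l)=2^{-l}\quad(1\le l\le L),\qquad\Pr(J=0)=2^{-L}.$$

**Algorithm 3: Stage-Learning$(h)$**

1. Let every $p_{1,i}$ be uniform. Write $p_k=p_{k,1}\times\dots\times p_{k,m}$.
2. For $k=1,\dots,K$, draw an independent level $J_k$. Each agent $i$ calls Sample$(h,i,p_k)$ a total of $2^{J_k}$ times. For $l\ge1$, let $f^l_{k,i}$ be the fit to its first $2^l$ samples, and let $f^0_{k,i}=0$. Set
$$\hat q_{k,i}=2^{J_k}\big(f_{k,i}^{J_k}-f_{k,i}^{J_k-1}\big),\qquad p_{k+1,i}(a|s)\propto p_{k,i}(a|s)\,e^{\eta\hat q_{k,i}(s,a)},\tag{2}$$
with $\hat q_{k,i}=0$ if $J_k=0$.
3. Set $\pi_h=\frac1K\sum_{k=1}^Kp_k$.
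4. Each agent fits $n$ samples from Sample$(h,i,\pi_h)$ and rounds the fit to an element $\bar f_{h,i}$ of a fixed $\alpha$-net, at distance at most $\alpha$. It sets $\mu_{h,i}=\mathrm{gr}(\bar f_{h,i})$.
5. With $c_k=2^{J_k}+L$, each agent stores the exploration rule
$$\bar p_{h,i}=\frac{\sum_{k}c_k\,(\mu_{h,i}+2p_{k,i}+p_{k+1,i})}{4\sum_kc_k}.\tag{3}$$

**Role of the reference policy.** Rollouts follow $\mu_i\times\pi_{-i}$, so the continuation value is
$$W_{h,i}(s):=V_{h,i}^{\mu_i\times\pi_{-i}}(s)=Q_{h,i}^{\mu_i\times\pi_{-i}}\big(s,\mu_{h,i}(s)\big).$$
Two members of $\mathcal F_{h,i}$ describe this function, one for $Q$ and one for $\mu_{h,i}$. The on-policy value $V^\pi_{h,i}$ involves all $K$ iterates and need not have such a short description.

### 3.3 Rollout Checking Phase

Let $\chi_i$ be a policy of agent $i$. For $h\in[H+1]$, define two hybrid values:

- $U_{h,i}$ is agent $i$'s expected total reward when $\pi$ is played before step $h$ and $\mu_i\times\pi_{-i}$ is played from step $h$ on.
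- $U'_{h,i}$ is the same with $\chi_i\times\pi_{-i}$ played before step $h$.

Put $I^{(1)}_{h,i}=U'_{h+1,i}-U'_{h,i}$ and $I^{(2)}_{h,i}=U_{h,i}-U_{h+1,i}$. Since $U_{1,i}=U'_{1,i}$,
$$V_{1,i}^{\chi_i\times\pi_{-i}}(s_1)-V^\pi_{1,i}(s_1)=\sum_{h=1}^H\big(I^{(1)}_{h,i}+I^{(2)}_{h,i}\big).\tag{4}$$
Each term has an associated probe:

- $\rho^{(1)}_{h,i}$ plays $\chi_i\times\pi_{-i}$ before step $h$. At step $h$, agent $i$ follows $\chi_i$ or $\mu_{h,i}$ with equal probability.
- $\rho^{(2)}_{h,i}$ plays $\pi$ before step $h$. At step $h$, agent $i$ follows $\bar p_{h,i}$.

**Algorithm 4: Rollout-Checking**, with $\tau=\varepsilon/(8H)$

1. For each $i$, run the solver on $M_i^\pi$ with parameters $(\varepsilon/2,\delta_0)$ to obtain $\chi_i$.
2. Estimate each $U_{h,i}$ and $U'_{h,i}$ from $\lceil8H^2\tau^{-2}\log(2/\delta_0)\rceil$ episodes.
3. If the resulting estimate of some $I^{(b)}_{h,i}$ exceeds $3\tau/2$, choose one such term and append $\rho^{(b)}_{h,i}$ to $\mathcal C_{h,i}$. Otherwise the check passes.

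### 3.4 Theoretical Results

**Theorem 1.** There is a threshold $\nu_0=\tilde\Omega\big(\varepsilon/\sqrt{mH^3d_Ed_N}\big)$ with the following property. Suppose Assumptions 1 and 2 hold with $\nu\le\nu_0$, and a solver is available for the MDPs $M_i^\pi$ with $\pi\in\Pi$. Then, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-Markov CCE after $\tilde O(m^2Hd_E)$ solver calls at accuracy $\varepsilon/2$ and
$$\tilde O\!\left(\frac{m^3H^4R^2d_E^2d_N^2}{\varepsilon^2}\right)$$
further online episodes.

The proof is in Appendix C. For $m=1$ an equilibrium learner is itself a solver, so single-agent learnability is necessary. The total rate $\varepsilon^{-2}$ cannot be improved even for a two-armed bandit.

**End-to-end guarantees.** Inserting specific solvers gives the following (Appendix D.1).

**Corollary 1.** In each case below, an $\varepsilon$-Markov CCE can be learned with probability at least $1-\delta$.

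1. **(i) General classes, online.** Suppose the classes take values in $[0,H]$ and Assumptions 1 and 2 hold with $\nu=0$. Suppose also that the Bellman optimality operator of each $M_i^\pi$, $\pi\in\Pi$, maps $\mathcal F_{h+1,i}$ into $\mathcal F_{h,i}$, where $\mathcal F_{H+1,i}=\{0\}$. Then $\tilde O(m^3d_E^2d_N^2H^6\varepsilon^{-2})$ episodes suffice.
2. **(ii) Independent linear games, online.** Under (1), $\tilde O(m^3d^4H^6\varepsilon^{-2})$ episodes suffice.
3. **(iii) Linear realizability, online.** Suppose that for every $\pi\in\Pi$ and every Markov $\mu_i$, each $Q_{h,i}^{\mu_i\times\pi_{-i}}$ equals $\phi_i^\top\theta$ for some $\|\theta\|_2\le H\sqrt d$. Then $\tilde O((m^3d^4H^6+m^2d^8H^{11})\varepsilon^{-2})$ episodes suffice.
4. **(iv) General realizability, local access.** Suppose Assumption 1 holds with $R=H$, and $Q_{h,i}^{\mu_i\times\pi_{-i}}\in\mathcal F_{h,i}$ for every $\pi\in\Pi$ and every deterministic Markov $\mu_i$. Then $\tilde O((m^3d_E^2d_N^2H^7+m^2d_E^4H^8)\varepsilon^{-2})$ queries suffice.

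Part (ii) removes $\log S$ from the bounds of Fan et al. (2024) and Dai et al. (2024), and has smaller powers of $m$ and $d$ than the latter. Part (iii) answers both questions of Fan et al. at once.

**Beyond a common function class.** In some games every induced MDP is tractable, but its structure changes with the opponents' policy. For these, Wang et al. (2023) fix finite policy sets $\Pi_i$, of size at most $M$. They call a distribution $\Lambda$ on $\prod_i\Pi_i$ a *restricted $\varepsilon$-CCE* if
$$\mathbb E_{\pi\sim\Lambda}\big[V_{1,i}^{\pi_i'\times\pi_{-i}}(s_1)-V^\pi_{1,i}(s_1)\big]\le\varepsilon\qquad\text{for all }i\text{ and }\pi_i'\in\Pi_i.$$

**Theorem 2.** Let $\Gamma\ge H^2$ and let $c\ge0$ be a constant. Suppose that for every $n'$, $\delta'$ and $\pi_{-i}\in\prod_{j\ne i}\Pi_j$, agent $i$ can play $n'$ episodes against $\pi_{-i}$ and output $f:\Pi_i\to[0,H]$ such that, with probability at least $1-\delta'$,
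$$\max_{\pi_i\in\Pi_i}\big|f(\pi_i)-V_{1,i}^{\pi_i\times\pi_{-i}}(s_1)\big|^2\le\frac{\Gamma\log^c(en'/\delta')}{n'} .$$
Then a restricted $\varepsilon$-CCE can be learned with probability at least $1-\delta$ in $\tilde O(m\Gamma\log(2M)\,\varepsilon^{-2})$ episodes.

Theorem 2 does not use Assumptions 1 and 2. Under the completeness and marginal Bellman–Eluder assumptions of Wang et al. (2023), their evaluation routine APE meets its hypothesis with $\Gamma=\tilde O(H^4d_{BE}\max_i\log(M|\mathcal F_i|))$. The rate $\varepsilon^{-4}$ of DOPMD therefore improves to $\varepsilon^{-2}$ under the same assumptions.

## 4 Conclusion

With realizable independent classes of bounded eluder dimension, learning a Markov CCE reduces to single-agent RL at the optimal rate in $\varepsilon$ and with no dependence on the state space. Any future single-agent algorithm for such classes transfers to games through Theorem 1.

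We do not claim that the powers of $m$, $H$, $d_E$ and $d_N$ are optimal. Our tolerance to misspecification is polynomially smaller than that of Fan et al. (2024), and Corollary 1 is stated only for well-specified classes. Whether a similar reduction holds for correlated equilibria is left open.

## Appendix A. Discussion on the Assumptions

**Linear games.** Under (1), take
$$\mathcal F_{h,i}=\big\{\phi_i^\top\theta:\ \|\theta\|_2\le H\sqrt d,\ \ 0\le\phi_i^\top\theta\le H-h+1\text{ everywhere}\big\}.\tag{5}$$
Its softmax rules are softmax-linear. The left side of (1) is linear in $p_{-i}$ and the parameter ball is convex, so (1) extends to mixtures. Hence, for $\pi\in\Pi$, the backup of any $V:\mathcal S\to[0,H-h]$ lies in $\mathcal F_{h,i}$. This gives Assumption 2 with $\nu=0$, and also the closure condition of Corollary 1(i).

**Realizability without (1).** Let $s=(x,\xi)$, where $x$ follows a small tabular game that determines the rewards and $\xi$ follows an arbitrary independent Markov chain. Use one-hot features of $(x,a_i)$. All softmax and greedy rules then ignore $\xi$, so Assumption 2 holds. Condition (1) generally fails for functions $V$ that depend on $\xi$.

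**A nonlinear example.** Take $H=1$ and
$$r_i(\boldsymbol a)=e^{\phi_i(a_i)^\top\theta_i-1}\,w_i\big(\kappa_i(a_i),\boldsymbol a_{-i}\big).$$
Here $\|\theta_i\|_2\le1$, the known map $\kappa_i$ sorts actions into $d$ categories, and $w_i$ is an arbitrary unknown function into $[1/2,1]$. Against any opponents, the marginal payoff is a generalized linear function in dimension $2d$. Thus Corollary 1(i) applies.

**Limits.** Assumption 2 still restricts how agents interact, as (1) does. Wang et al. (2023) show that linear closure for all opponent policies forces an essentially tabular game. This is why the opponents are confined to $\Pi$.

## Appendix B. Discussion on Communication and Computation

Let the agents share a random seed for levels, probes and mixture indices, and give each solver call a fixed budget. Each agent then needs to observe only the states and its own actions and rewards. At the end of an epoch it announces either a pass or a failing pair $(h,b)$. There are $\tilde O(mHd_E)$ such rounds of communication.

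Apart from the solver, regression and rounding, the running time is polynomial in $A$, $m$, $H$ and the number of episodes. The solvers cited for Corollary 1(i)–(iii) are not computationally efficient in general.

If the induced MDPs are linear in the sense of Jin et al. (2020), one may use their LSVI-UCB as the solver. Take the whole ball $\|\theta\|_2\le R=2H\sqrt d$ as the class and a grid as the net. The entire algorithm then runs in polynomial time and uses $\tilde O(m^3d^5H^6\varepsilon^{-2})$ episodes.

## Appendix C. Proof of Theorem 1

### C.1 Parameters and Regression

For an integer $L\ge1$, with $D$ from Lemma 1, set
$$n=2^L,\quad\lambda=\frac{R^2}n,\quad\alpha=\frac R{4mHn},\quad\nu_0=\frac R{4\sqrt{mHLn}},\quad T=mHD,\quad\delta_0=\frac\delta{8mHT}.$$
The $\alpha$-nets have size at most $N=(4emHn)^{d_N}$. Next set
$$\iota=\big\lceil(4m+2)\log N+4\log(1/\delta_0)+\log A\big\rceil,\quad K=\iota n,\quad\delta_1=\frac{\delta_0}{KL+1},$$
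$$\beta=c_0DR^2\log(2N/\delta_1),\qquad\eta=\frac1{\sqrt{\beta Ln}},\qquad\zeta=\sqrt{\frac{\beta L}n},$$
where $c_0\ge1$ is an absolute constant large enough for Lemma 2.

Choose the least $L$ for which $\zeta\le\tau/284$. Since $\beta$ grows only polynomially in $L$, this gives
$$n=\tilde O\big(d_Ed_NR^2H^2\varepsilon^{-2}\big).\tag{6}$$
In particular $\nu_0$ has the stated order. Note also that $\alpha\le\nu_0\le R/\sqrt n\le\zeta$.

Consider an epoch that starts with all covers of size at most $D$, and condition on everything before it. Let $\psi_{h,i}=1+\sigma$, where $\sigma$ is the sensitivity of the current cover $\mathcal C_{h,i}$. This function is bounded and fixed during the epoch.

**Lemma 2.** Take $n'\le n$ independent samples from Sample$(h,i,p)$. Suppose $q(s,a)=\mathbb E[y|s,a]$ is within $\nu_0$ of a member of $\mathcal F_{h,i}$ in sup norm. With probability at least $1-\delta_1$, the fit $f$ satisfies $(f-q)^2\le\beta\psi_{h,i}/n'$ at every point.

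Lemmas 1 and 2 are proved in Appendix E.

### C.2 Analysis of the Multilevel Update

We drop the agent index and state the next lemma abstractly, because Theorem 2 also uses it.

Fix a bounded function $\psi\ge1$, a number $\beta\ge H^2$, and a positive integer $\iota\ge\log A$. Define $n,K,\eta,\zeta$ from $L,\iota,\beta$ as above. In round $k$, the past determines a function $q_k$ with values in $[0,H]$. Then bounded random functions $f_k^1,\dots,f_k^L$ are drawn, together with a level $J_k$ that is independent of them and of the past. The rules $p_k$ follow (2), with $f_k^0=0$ and $p_1$ uniform.

Let $\mathcal E$ be the event that
$$\text{(a)}\ \ (f_k^l-q_k)^2\le\beta2^{-l}\psi\ \text{ everywhere, for all }k,l;\qquad\text{(b)}\ \ \sum_k2^{J_k}\le4KL.$$
For a rule $\mu$, let $\bar p^{\,\mu}$ be the rule (3) formed with $\mu$.

**Lemma 3.** Condition (b) fails with probability at most $e^{-\iota}$. Moreover, for every fixed state distribution $\xi$ and fixed rule $\mu$, the event
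$$B(\xi,\mu)=\mathcal E\cap\Big\{\frac1K\sum_{k=1}^K\mathbb E_\xi\langle\mu-p_k,q_k\rangle>142\,\zeta\,\mathbb E_\xi\langle\bar p^{\,\mu},\psi\rangle\Big\}$$
has probability at most $e^{-\iota}$.

*Proof.* We have $2^J\le n$ and $\mathbb E2^J=L+2^{-L}\le3L/2$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{2^J/n}\le e^{3L/n}$. By Markov's inequality, (b) fails with probability at most $e^{-KL/n}\le e^{-\iota}$.

For the second claim, write
$$u=\mathbb E_\xi\langle\mu,\psi\rangle,\qquad u_k=\mathbb E_\xi\langle p_k,\psi\rangle,\qquad\bar u=\mathbb E_\xi\langle\bar p^{\,\mu},\psi\rangle\ge1.$$
Let $\mathbb E_k$ denote expectation given the past in round $k$.

**Bias and second moment.** Let $\tilde f_k^l=f_k^l$ if the inequality in (a) holds for $(k,l)$, and let $\tilde f_k^l=q_k$ otherwise. For $l=0$ it always holds, because $\beta\ge H^2$. Define $\tilde q_k$ from the $\tilde f_k^l$ as in (2). Then $\tilde q_k=\hat q_k$ on $\mathcal E$, and always
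$$\tilde q_k^2\le 4^{J_k}\cdot2\big(2^{-J_k}+2^{1-J_k}\big)\beta\psi\,\mathbf 1\{J_k\ge1\}=6\beta\,2^{J_k}\psi\,\mathbf 1\{J_k\ge1\}.\tag{7}$$
By independence of the level, the mean telescopes: $\mathbb E_k\tilde q_k=\mathbb E_k\tilde f_k^L$. Hence $|\mathbb E_k\tilde q_k-q_k|\le\sqrt{\beta\psi/n}\le\zeta\psi$.

Put $X_k=\mathbb E_\xi\langle\mu-p_k,\tilde q_k\rangle$. The bias bound gives
$$\mathbb E_\xi\langle\mu-p_k,q_k\rangle\le\mathbb E_kX_k+\zeta(u+u_k).\tag{8}$$
Jensen's inequality and (7) give $X_k^2\le12\beta2^{J_k}\mathbf 1\{J_k\ge1\}(u+u_k)$. Therefore
$$X_k^2+\mathbb E_kX_k^2\le12\beta c_k(u+u_k).$$

**Concentration.** We use a self-normalized bound in the style of Bercu and Touati (2008). For every real $x$,
$$e^{x-x^2/2}\le1+x+x^2/2.$$
For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Applying it to $x=-\eta X_k$ shows that
$$\exp\Big(\sum_k\Big[\eta(\mathbb E_kX_k-X_k)-\frac{\eta^2}2\big(X_k^2+\mathbb E_kX_k^2\big)\Big]\Big)$$
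has mean at most one. So, outside an event of probability at most $e^{-\iota}$,
$$\sum_k(\mathbb E_kX_k-X_k)\le\frac\iota\eta+6\eta\beta\sum_kc_k(u+u_k).\tag{9}$$

**Regret on the estimates.** The estimates can be large at poorly covered pairs, so we need a bound with no range condition. Fix a state and let
$$\Phi_k=\eta^{-1}\log\sum_a\exp\Big(\eta\sum_{j\le k}\hat q_j(a)\Big).$$
Convexity gives $\Phi_k-\Phi_{k-1}\le\langle p_{k+1},\hat q_k\rangle$. Also $\Phi_0\le\iota/\eta$ and $\Phi_K\ge\sum_k\langle\mu,\hat q_k\rangle$. Hence $\sum_k\langle\mu-p_{k+1},\hat q_k\rangle\le\iota/\eta$.

Now write $x=\hat q_k$ and $p^t\propto p_ke^{tx}$. For any function $\varphi$,
$$\tfrac d{dt}\mathbb E_{p^t}\varphi(x)=\operatorname{Cov}_{p^t}(\varphi(x),x).$$
Thus $\mathbb E_{p^t}x_+^2$ is nondecreasing in $t$ and $\mathbb E_{p^t}x_-^2$ is nonincreasing. It follows that
$$\langle p_{k+1}-p_k,x\rangle=\int_0^\eta\operatorname{Var}_{p^t}(x)\,dt\le\eta\langle p_k+p_{k+1},x^2\rangle.$$
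Averaging over $\xi$ and using (7), we obtain on $\mathcal E$
$$\sum_kX_k\le\frac\iota\eta+6\eta\beta\sum_kc_k(u_k+u_{k+1}).\tag{10}$$

**Combining the bounds.** On $\mathcal E$ we have $\sum_kc_k\le5KL$. By (3),
$$\sum_kc_k(u+2u_k+u_{k+1})\le20KL\bar u.$$
Since $c_k\ge L$, this also gives $\sum_k(u+u_k)\le20K\bar u$. Adding (8), (9) and (10) bounds the average regret by
$$\frac{2\iota}{\eta K}+120\eta\beta L\bar u+20\zeta\bar u=2\zeta+140\zeta\bar u\le142\zeta\bar u.\qquad\blacksquare$$

### C.3 Removing the Dependence on the State Space

To apply Lemma 3 to Algorithm 3, imagine that each agent draws $n$ samples in every round and looks only at the first $2^{J_k}$. This defines all the fits $f_{k,i}^l$ independently of $J_k$ and does not change the algorithm. The regression target is
$$q_{k,i}(s,a)=\mathbb E_{\boldsymbol a_{-i}\sim p_{k,-i}(\cdot|s)}\big[(r_{h,i}+\mathbb P_hW_{h+1,i})(s,a,\boldsymbol a_{-i})\big],\qquad W_{H+1,i}=0.$$
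It is the marginal $Q$-function of $\mu_i$ against a policy in $\Pi$ that uses $p_k$ at step $h$ and $\pi$ afterwards. So Assumption 2 and Lemma 2 apply to it. They also apply to the target in step 4 of Algorithm 3, which is $Q_{h,i}^{\mu_i\times\pi_{-i}}=\frac1K\sum_kq_{k,i}$.

Let $\xi_h$ be the law of $s_h$ under $\pi$. Each $p_k$ is a product rule, so
$$I^{(2)}_{h,i}=\mathbb E_\pi\big[W_{h,i}(s_h)-r_{h,i}-W_{h+1,i}(s_{h+1})\big]=\frac1K\sum_k\mathbb E_{\xi_h}\langle\mu_{h,i}-p_{k,i},q_{k,i}\rangle.\tag{11}$$
Lemma 3 does not bound (11) directly. The distribution $\xi_h$ is learned after stage $h$ and depends on its noise. The next lemma handles this dependence. Let $\mathcal E^*$ be the event that $\mathcal E$ holds for every pair $(h,i)$.

**Lemma 4.** For each $(h,i)$,
$$\Pr\Big(\mathcal E^*\text{ and }I^{(2)}_{h,i}>142\,\zeta\,\rho^{(2)}_{h,i}(\psi_{h,i})\Big)\le\delta_0.$$

*Proof.* Let $\omega$ be all the randomness of stages $H,\dots,h$. Let $z$ be the transcript of stages $h-1,\dots,1$, consisting of the levels and the triples $(s,a,y)$ actually used. It is empty if $h=1$.

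The rules at steps before $h$ are functions of $z$, so $\xi_h=\xi(z)$. The rule $\mu_{h,i}$ is one of at most $N$ greedy rules of net elements. Let $B(z)$ be the union of the events $B(\xi(z),\mu)$, for the pair $(h,i)$, over these rules. By Lemma 3,
$$\Pr\nolimits_\omega\big(\omega\in B(z)\big)\le Ne^{-\iota}\quad\text{for every fixed }z.\tag{12}$$
Let $\mathcal Z$ be the set of transcripts with at most $5mHKL$ labels. By (b) and (11), the event in the lemma implies $z\in\mathcal Z$ and $\omega\in B(z)$.

**The law of the transcript.** The levels are independent of $\omega$. So are the pairs $(s,a)$, because the covers are fixed during the epoch. Given $\omega$ and the preceding transcript, a label of agent $j$ at stage $h'<h$ equals $2R$ with probability
$$\frac12+\frac1{4R}\,\mathbb E\Big[\sum_{t=h'}^{h-1}r_{t,j}+W_{h,j}(s_h)\ \Big|\ s,a\Big].\tag{13}$$
The rules played at steps $h',\dots,h-1$ in this expectation are determined by the preceding transcript. Therefore the law of $z$ given $\omega$ depends on $\omega$ only through $W=(W_{h,j})_{j\in[m]}$. Call this law $P_W$.

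The same recipe defines a law $P_w$ for any tuple $w$ of functions $\mathcal S\to[0,H-h+1]$. All the probabilities (13) then lie in $[1/2,3/4]$.

**A finite family of laws.** Let $\mathcal W$ consist of the tuples whose $j$-th entry is $s\mapsto f_j(s,\mathrm{gr}(f_j')(s))$, clipped to $[0,H-h+1]$. Here $f_j$ and $f_j'$ range over the net of $\mathcal F_{h,j}$, so $|\mathcal W|\le N^{2m}$. By Assumption 2, for every $\omega$ there is a $w\in\mathcal W$ with
$$\max_j\|W_{h,j}-w_j\|_\infty\le\nu+\alpha\le2\nu_0.$$

Replacing $W$ by $w$ changes (13) by at most $\nu_0/(2R)$. The $\chi^2$-divergence for a single label is therefore at most
$$\frac{\nu_0^2}{4R^2}\cdot\frac{16}3=\frac1{12mHLn}.$$
Condition on the levels, which determine the number of labels, and multiply the conditional second moments of the likelihood ratios. This gives
$$\mathbb E_{P_w}\Big[\Big(\frac{dP_W}{dP_w}\Big)^2\mathbf 1_{\mathcal Z}\Big]\le\exp\Big(\frac{5mHKL}{12mHLn}\Big)\le e^{\iota/2}.$$

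**Change of measure.** By Cauchy–Schwarz, for each $\omega$,
$$P_W\big(z\in\mathcal Z,\ \omega\in B(z)\big)\le\Big(e^{\iota/2}\sum_{w\in\mathcal W}P_w\big(\omega\in B(z)\big)\Big)^{1/2}.$$
The laws $P_w$ on the right do not depend on $\omega$. Average over $\omega$ and apply Jensen's inequality, Fubini's theorem and (12). The result is at most
$$\big(e^{\iota/2}N^{2m+1}e^{-\iota}\big)^{1/2}\le\delta_0.\qquad\blacksquare$$

### C.4 Analysis of the Main Algorithm

Call an epoch *good* if all five events below occur. The failure bounds hold conditionally on the past, whenever the covers have size at most $D$.

| Event | Source | Failure probability |
|---|---|---|
| Condition (b) holds at every stage | Lemma 3 | $H\delta_0$ |
| All $KL+1$ fits for every $(h,i)$ satisfy their error bound | Lemma 2 | $mH\delta_0$ |
| None of the events in Lemma 4 occurs | Lemma 4 | $mH\delta_0$ |
| Every $\chi_i$ is $\varepsilon/2$-optimal | solver | $m\delta_0$ |
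| Every hybrid value is estimated within $\tau/4$ | Hoeffding | $2m(H+1)\delta_0$ |

The total is at most $8mH\delta_0=\delta/T$. We claim that in a good epoch
$$I^{(b)}_{h,i}\le142\,\zeta\,\rho^{(b)}_{h,i}(\psi_{h,i})\le\frac\tau2\,\rho^{(b)}_{h,i}(\psi_{h,i})\qquad\text{for all }h,i\text{ and }b\in\{1,2\}.\tag{14}$$
For $b=2$ this is Lemma 4. For $b=1$, write $Q=Q_{h,i}^{\mu_i\times\pi_{-i}}$ and $\psi=\psi_{h,i}$. Lemma 2 gives $|\bar f_{h,i}-Q|\le\sqrt{\beta\psi/n}+\alpha\le2\zeta\psi$. Since $\mu_{h,i}$ is greedy for $\bar f_{h,i}$,
$$\begin{aligned}I^{(1)}_{h,i}&=\mathbb E_{\chi_i\times\pi_{-i}}\big[Q(s_h,a_{h,i})-Q(s_h,\mu_{h,i}(s_h))\big]\\&\le2\zeta\,\mathbb E_{\chi_i\times\pi_{-i}}\big[\psi(s_h,a_{h,i})+\psi(s_h,\mu_{h,i}(s_h))\big]=4\zeta\,\rho^{(1)}_{h,i}(\psi).\end{aligned}$$
This proves (14). There are now two cases for a good epoch.

**The check passes.** Then every $I^{(b)}_{h,i}\le2\tau$. By (4), $\chi_i$ gains at most $4H\tau=\varepsilon/2$ over $\pi$. As $\chi_i$ is $\varepsilon/2$-optimal, $\pi$ is an $\varepsilon$-Markov CCE.

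**The check fails.** Then the chosen term exceeds $\tau$. By (14), the appended probe $\rho$ has $\rho(\psi_{h,i})>2$, which means $\rho(\sigma)>1$. If all earlier epochs were good, Lemma 1 shows that the enlarged cover still has size at most $D$.

A union bound over the first epoch that is not good shows that, with probability at least $1-\delta$, all executed epochs are good. At most $mH(D-1)<T$ of them can fail the check. So the algorithm returns an $\varepsilon$-Markov CCE.

There are at most $mT=\tilde O(m^2Hd_E)$ solver calls. Each epoch uses at most $5mHKL$ episodes for learning and $\tilde O(mH^5\varepsilon^{-2})$ for checking. Finally, $K=\tilde O(md_Nn)$, and (6) gives the stated total. $\blacksquare$

## Appendix D. Consequences of the Reduction

### D.1 Proof of Corollary 1

We use two published solvers.

- **GOLF** (Jin et al., 2021a). Suppose classes with values in $[0,H]$ contain $Q^*$, are closed under the Bellman optimality operator, and satisfy Assumption 1. With rewards in $[0,1]$ per step, the regret over $k$ episodes is $\tilde O(\sqrt{H^5d_Ed_Nk})$ with high probability. The uniform mixture of the iterates is therefore $\varepsilon$-optimal after $\tilde O(H^5d_Ed_N\varepsilon^{-2})$ episodes.
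- **SkippyEleanor** (Weisz et al., 2023). Suppose the $Q$-function of every Markov policy is linear in $d$ features, with polynomially bounded norms. Then an $\varepsilon$-optimal policy is found online, with high probability, in $\tilde O(H^{11}d^7\varepsilon^{-2})$ steps. This is $\tilde O(H^{10}d^7\varepsilon^{-2})$ episodes.

Rewards in an induced MDP are random and may be correlated with the next state. Both papers state that their conventions on reward randomness only simplify the presentation, and we use their results in that generality.

**Parts (i)–(iii).** In (i), closure implies by backward induction that $Q^*$ is realizable. Apply Theorem 1 with $R=H$ and GOLF. The solver calls cost $\tilde O(m^2H^6d_E^2d_N\varepsilon^{-2})$ episodes in total, which is within the stated bound. Part (ii) is (i) for the classes (5), by Appendix A. For (iii), the classes (5) satisfy Assumption 2 by hypothesis, and we apply Theorem 1 with SkippyEleanor.

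**Part (iv).** We build a solver by adapting the virtual-policy argument of Yin et al. (2022). Fix an induced MDP and drop the index $i$. Let $\gamma=\varepsilon/(8H)$ and $d'=\lceil d_E\log(eH/\gamma)\rceil$.

Keep lists $Z_h$ of state-action pairs, initially empty. Call $s$ *known* at step $h$ if no pair $(s,a)$ is $\gamma$-independent of $Z_h$. A *pass* first observes $s_1$ and then does the following for $h=H,\dots,1$.

1. From each $z\in Z_h$, run $\tilde O(H^2d'/\gamma^2)$ rollouts of $\chi_{h+1},\dots,\chi_H$. Let $\hat y(z)$ be the mean return.
2. Choose $f_h\in\mathcal F_h$ within $\gamma/(2\sqrt{d'})$ of $\hat y$ on $Z_h$, or an arbitrary member if none exists. Set $\chi_h=\mathrm{gr}(f_h)$.

Whenever an unknown state is observed, append an independent pair at that state to its list and start a new pass. Each list has length at most $d'$, so there are at most $Hd'+1$ passes. Return $\chi$ from the first completed pass. This takes $\tilde O(H^7d_E^3\varepsilon^{-2})$ queries.

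For correctness, couple each pass with two virtual passes that use the same randomness, keep the lists fixed and never restart. The first rolls out $\chi$. The second rolls out a policy $\tilde\chi$ that is greedy for its fit at known states and greedy for $Q_h^{\tilde\chi}$ at unknown states. This policy is well defined by backward induction.

By Hoeffding's inequality and a union bound, with the required probability all rollout means in all virtual passes are within $\gamma/(2\sqrt{d'})$ of their expectations. The completed pass meets no unknown state, so its fits coincide with those of both virtual passes. Hence
$$\sum_{z\in Z_h}(f_h-Q)^2(z)\le\gamma^2\qquad\text{for both }Q=Q_h^\chi\text{ and }Q=Q_h^{\tilde\chi}.$$
Both functions belong to $\mathcal F_h$, so both are within $\gamma$ of $f_h$ at known states.

It follows that $\tilde\chi$ is $2\gamma$-greedy for its own $Q$-function at every state. By the performance difference identity, it is $2H\gamma$-optimal. Since $s_1$ is known, the values of $\chi$ and $\tilde\chi$ at $s_1$ differ by at most $2\gamma$. So $\chi$ is $\varepsilon/2$-optimal. Theorem 1 now gives (iv), counting $H$ queries per episode. $\blacksquare$

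### D.2 Proof of Theorem 2

We apply Lemma 3 with a single state, the action set $\Pi_i$, and $\psi=1$. Take
$$\iota=\lceil\log(8mM/\delta)\rceil,\qquad\delta'=\frac\delta{4mKL},\qquad\beta=\Gamma\log^c(en/\delta'),$$
and choose the least $L\ge1$ with $144\zeta\le\varepsilon$. Then $n=\tilde O(\Gamma/\varepsilon^2)$.

In round $k$, each agent independently draws $\pi_i^k\sim p_{k,i}$. Treat these draws as part of the past, and put
$$q_{k,i}(\pi_i)=V_{1,i}^{\pi_i\times\pi^k_{-i}}(s_1).$$
For $l\ge1$, let $f_{k,i}^l$ be the output of an evaluation run against $\pi^k_{-i}$ with $2^l$ episodes and confidence parameter $\delta'$. Draw $J_k$ and update by (2). Only the runs that appear in (2), at most two per agent, are executed. Return the uniform distribution on $\pi^1,\dots,\pi^K$.

Condition (a) holds for all agents except with probability $\delta/4$, and (b) holds except with probability $\delta/8$. Apply Lemma 3 to each of the at most $mM$ deviations. Except with a further probability $\delta/8$,
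$$\frac1K\sum_k\big(q_{k,i}(\pi_i')-\langle p_{k,i},q_{k,i}\rangle\big)\le142\zeta\qquad\text{for all }i\text{ and }\pi_i'\in\Pi_i.$$

Given the earlier rounds and $\pi^k_{-i}$, the difference $\langle p_{k,i},q_{k,i}\rangle-q_{k,i}(\pi_i^k)$ has mean zero and lies in $[-H,H]$. By Azuma's inequality, except with probability $\delta/8$, its average over $k$ is at most $H\sqrt{2\iota/K}\le2\zeta$ for every $i$.

Adding the two bounds shows that the output is a restricted $\varepsilon$-CCE. By (b), at most $6mKL=\tilde O(m\Gamma\log(2M)\varepsilon^{-2})$ episodes are played. $\blacksquare$

## Appendix E. Proof of Auxiliary Results

### E.1 Proof of Lemma 1

We first show that $\rho_j(\sigma_j)\ge1/2$ for $j\ge2$. If $\rho_j(g^2)\le\|g\|_{j-1}^2$ for all $g\in\mathcal F-\mathcal F$, then $\sigma_j\ge\sigma_{j-1}/2$ and the claim follows. Otherwise some $g$ violates this inequality, and $\rho_j(\sigma_j)\ge\rho_j(g^2)/\|g\|_j^2>1/2$.

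We next bound $\sum_j\rho_j(\sigma_j)$ from above, by the packing argument of Russo and Van Roy (2013). Fix a large integer $M'$. Form a sequence of $t$ blocks, in which block $j$ contains $\lfloor M'\rho_j(x)\rfloor$ copies of each point $x$.

For each item $x$ of block $j$ with $\sigma_j(x)>1/4$, choose $g_x\in\mathcal F-\mathcal F$ such that
$$r_x:=\frac{g_x(x)^2}{\|g_x\|_j^2}\ge\frac{\sigma_j(x)}2.$$
Then $r_x\in(1/8,2^{L+2}]$ and $g_x(x)^2\in(\lambda/8,4R^2]$. Sort these items into $(L+5)^2$ dyadic groups, each defined by conditions $r_x\in(r,2r]$ and $g_x(x)^2\in(\gamma^2,2\gamma^2]$.

Fix a group, and distribute its items in order among $\lceil2M'/r\rceil$ lists. When an item $x$ of block $j$ arrives, the sum of $g_x^2$ over all earlier items is at most
$$M'\|g_x\|_j^2=\frac{M'g_x(x)^2}{r_x}\le\frac{2M'\gamma^2}r.$$
So the sum over some list is at most $\gamma^2$. The item $x$ is $\gamma$-independent of that list, and we append it there. Every list therefore has length at most
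$$d'':=\dim_E\big(\mathcal F,\sqrt{\lambda/8}\big)\le d_E(L+5).$$

Each item in the group has $\sigma_j(x)\le4r$. The group's total sensitivity is thus at most $d''(8M'+4r)$. Sum over the groups, add the items with $\sigma_j(x)\le1/4$, divide by $M'$, and let $M'\to\infty$. This yields
$$\frac{t-1}2\le\sum_j\rho_j(\sigma_j)\le\frac t4+8d''(L+5)^2.$$
Hence $t\le2+32d_E(L+5)^3\le D$. $\blacksquare$

### E.2 Proof of Lemma 2

Here $\lesssim$ and $O(\cdot)$ hide absolute constants. Let $\bar\rho$ be the average of the probes in the cover, and let $\ell=\log(2N/\delta_1)$. For $f'\in\mathcal F_{h,i}$, put
$$Z_{f'}=(f'(x)-y)^2-(q(x)-y)^2,\qquad e(f')=\bar\rho\big((f'-q)^2\big).$$
Then $\mathbb EZ_{f'}=e(f')$, $|Z_{f'}|\le12R^2$ and $\mathbb EZ_{f'}^2\le36R^2e(f')$.

Apply Bernstein's inequality with a union bound over the $\alpha$-net. With probability at least $1-\delta_1$, the empirical means satisfy
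$$\big|\hat{\mathbb E}Z_{f'}-e(f')\big|\le\tfrac12e(f')+O(R^2\ell/n')$$
on the net. Moving $f'$ by $\alpha$ changes $Z_{f'}$ and $e(f')$ by $O(R\alpha)=O(R^2/n)$, so this inequality extends to the whole class.

Let $f^*\in\mathcal F_{h,i}$ satisfy $\|f^*-q\|_\infty^2\le\nu_0^2\le R^2/n$. The fit has $\hat{\mathbb E}Z_f\le\hat{\mathbb E}Z_{f^*}+R^2/n$, and therefore $e(f)\lesssim R^2\ell/n'$. The cover has $t\le D$ probes, so $g=f-f^*$ satisfies
$$\|g\|_t^2\le\lambda+2D\big(e(f)+\nu_0^2\big)\lesssim DR^2\ell/n'.$$
By the definition of sensitivity, at every point $x$,
$$(f-q)^2(x)\le2\sigma_t(x)\|g\|_t^2+2\nu_0^2\lesssim\big(1+\sigma_t(x)\big)\frac{DR^2\ell}{n'}.$$
This is the claim when $c_0$ is large enough. $\blacksquare$
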